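# On Making Max-Margin Losses Consistent by Adding Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Max-Margin loss is inconsistent for the multi-class 0-1 loss, but it becomes consistent once an "abstain" output is added to the task. We determine how far this remedy extends. For a rational distance between outputs, finitely many additional outputs restore Fisher consistency if and only if two explicit configurations, on seven and on eight outputs, are absent. If either is present, no finite enlargement is consistent under any decoding. Consistency up to an error $\varepsilon$ then takes $\Theta(\varepsilon^{-d})$ outputs, where $d\ge 3$ is the dimension of the tight span of the loss. For the Hamming loss on $M\geq 3$ bits, $d=2^{M-1}$. In particular, the known consistency of tree distances, which have dimension one, can be carried to losses of dimension three and no further.

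## 1 INTRODUCTION

The support vector machine is usually extended from two labels to a finite output space $\mathcal Y$ by using a discrete loss $L$ as the margin between outputs (Crammer and Singer, 2001; Taskar et al., 2004; Tsochantaridis et al., 2005). This gives the Max-Margin loss
$$S_{\rm M}(v,y)=\max_{y'\in\mathcal Y}\ L(y,y')+v_{y'}-v_y,\qquad v\in\mathbb R^{\mathcal Y}.\tag{1}$$
Minimizing (1) need not solve the task defined by $L$, even for the 0-1 loss (Liu, 2007). Nowak-Vila, Rudi and Bach (2022) showed that a symmetric loss can be consistent only if it is a distance in which any three outputs have a median, that is, an output lying between each two of them. They also proved consistency for distances defined in a tree.

These results suggest that inconsistency comes from missing outputs. Three classes have no median under the 0-1 loss. If we add one output at distance $1/2$ from every class, the task becomes a star, which is a tree. The new output is itself a label, however, and for other losses it may call for further outputs. This raises two questions:

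(i) *Which losses are part of some consistent loss? How different from a tree can they be?*

(ii) *When no finite enlargement is consistent, how many outputs are needed to make the inconsistency small?*

Our contributions are the following.

- We identify two obstructions, on seven and eight outputs, that no consistent loss can contain. In their presence we prove that error $\varepsilon$ requires $\Omega(\varepsilon^{-d})$ outputs, whichever outputs and decoding are chosen, and that this rate is attained. This covers the Hamming loss on three or more bits and almost every distance on eight or more outputs.
- We show that rational losses have no other obstruction, by constructing a finite consistent enlargement whenever both are absent. An example on six outputs shows that rationality is needed here.

## 2 ADDITIONAL OUTPUTS AND MAIN RESULTS

### 2.1 Max-Margin Learning with Additional Outputs

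**Consistency.** Throughout, $L$ is a distance on a finite set $\mathcal Y$, with rows $L_y$, and $\Delta$ is the simplex over $\mathcal Y$. Write $S_{\rm M}(v)=(S_{\rm M}(v,y))_y$. The Bayes risks are
$$H_L(q)=\min_y L_y^\top q,\qquad H_{\rm M}(q)=\min_v S_{\rm M}(v)^\top q,$$
and $v^\star(q)$ is the set of minimizers in the second problem. For $\varepsilon\ge0$, we say that $S_{\rm M}$ is *$\varepsilon$-consistent* to $L$ if some decoding $\operatorname{dec}:\mathbb R^{\mathcal Y}\to\mathcal Y$ satisfies
$$v\in v^\star(q)\ \Longrightarrow\ L_{\operatorname{dec}(v)}^\top q\le H_L(q)+\varepsilon\qquad\text{for all }q\in\Delta .$$
The case $\varepsilon=0$ is Fisher consistency with unspecified decoding, as in Section 3.1 of Nowak-Vila et al. (2022).

**Extensions.** An *extension* of $L$ is a distance $L'$ on a finite set $\mathcal Y'\supseteq\mathcal Y$ that agrees with $L$ on $\mathcal Y$. It defines a task of its own, whose outputs serve both as labels and as predictions. We study
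$$N_L(\varepsilon)=\min\{|\mathcal Y'|:\ L'\text{ extends }L\text{ and its Max-Margin loss is }\varepsilon\text{-consistent to }L'\},$$
with $\min\emptyset=\infty$. For $\varepsilon=0$, the triangle inequality is already necessary among symmetric losses (Nowak-Vila et al., 2022, Thm. 2.1). For $\varepsilon>0$, it rules out the trivial solution of adding an output with loss $\varepsilon$ against everything.

**Related works.** Ramaswamy et al. (2018) showed that the Crammer–Singer loss is consistent for classification with abstention. More generally, every polyhedral surrogate is consistent for some finite set of predictions (Finocchiaro et al., 2019). Those predictions are not labels, so they never call for further outputs.

Fei and Luo (2026) proved that the median condition does not imply consistency under the argmax decoding, with counterexamples that include the Hamming cube. They also showed that branching trees need a decoding other than the argmax. Their negative results fix the task and the decoding, whereas ours hold for all extensions and all decodings. Our positive results concern a suitable decoding, not the argmax.

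For unweighted graphs, the identity $H_{\rm M}=2H_L$ is the double-pairing property of Bénéteau et al. (2022), who showed that such graphs form a proper subclass of the bipartite Helly graphs.

Our main tool is the tight span (Isbell, 1964; Dress, 1984). The closest finiteness results come from multiflow theory. Karzanov (1998) proved that a rational distance has finitely many primitive extensions exactly when its tight span has dimension at most two; see also Hirai (2009). The boundary we find is different and passes through dimension three. The idea of discretizing a tight span by lattice points with a parity condition comes from that literature (Karzanov, 1998; Hirai, 2010).

### 2.2 Main Results

**Definition 2.1 (Patterns and obstructions).** A *pattern* is a family of disjoint blocks of outputs for which there exist radii $r_a>0$ with
$$\begin{aligned}L(a,b)&=r_a+r_b&&\text{for }a\ne b\text{ in the same block},\\ L(a,b)&<r_a+r_b&&\text{for }a,b\text{ in different blocks}.\end{aligned}$$
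The *dimension* $d(L)$ is the largest number of blocks in a pattern made of pairs. An *obstruction* is a pattern made of four pairs, or of two pairs and one triple.

Obstructions can be detected by linear programs on subsets of at most eight outputs. We begin with the lower bound.

**Theorem 2.2 (Cost of an obstruction).** *If $L$ has an obstruction, then $d=d(L)\ge3$, and there are constants $c,C>0$ depending only on $L$ such that*
$$c\,\varepsilon^{-d}\le N_L(\varepsilon)\le C\,\varepsilon^{-d}\qquad\text{for all }0<\varepsilon\le1 .$$
*In particular, no extension of $L$ is consistent.*

The theorem applies to the following losses (see Appendix D.2):

- The Hamming loss on $\{0,1\}^M$ with $M\ge3$, for which $d=2^{M-1}$. This loss satisfies the median condition, yet every task containing a copy of it is inconsistent.
- The Hamming loss on permutations of size $M\ge6$, for which $d\ge2^{\lfloor M/2\rfloor-1}$.
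- The shortest-path distance of the graph $K_{2,2,3}$, which has seven outputs and $d=3$.
- Every distance on at least eight outputs, outside finitely many hyperplanes.

The next theorem is the converse.

**Theorem 2.3 (Exact repair).** *Let $L$ be rational. Then $N_L(0)<\infty$ if and only if $L$ has no obstruction. If $L$ is integer-valued and has no obstruction, the consistent extension can be chosen with values in $\frac14\mathbb Z$.*

Thus, for rational losses, $N_L(\varepsilon)$ is either bounded or grows at least like $\varepsilon^{-3}$. Every rational distance on at most six outputs can be repaired, and $K_{2,2,3}$ shows that six is optimal. Every finite subset of $\mathbb Q^3$ with the $\ell_\infty$ distance can also be repaired. The set $\{\pm e_1,\pm e_2,\pm e_3\}$ has dimension three, so the largest dimension of a consistent loss is exactly three.

**Proposition 2.4 (Rationality is needed).** *There is a distance on six outputs, hence without obstruction, that has no consistent extension.*

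## 3 BACKGROUND AND PRELIMINARY RESULTS

### 3.1 Background on Tight Spans

For a symmetric matrix $D$ indexed by a finite set $Z$, let
$$P(D)=\{f\in\mathbb R^Z:\ f(a)+f(b)\ge D(a,b)\ \text{ for all }a,b\in Z\}.$$
The recession cone of this polyhedron is $\mathbb R^Z_+$. A pair $ab$, possibly with $a=b$, is *tight* at $f$ if its inequality is an equality. The tight pairs form a graph. The smallest face containing $f$ has one dimension for each bipartite component of this graph, obtained by raising one side and lowering the other. In particular, $f$ is a vertex exactly when every component contains an odd cycle, where loops count as odd cycles.

The *tight span* $T$ of $L$ is the set of coordinatewise minimal points of $P(L)$. We write $\|\cdot\|$ for the sup norm, and $P(Z)$ for the polyhedron of the distance matrix of a finite set $Z\subseteq T$.

**Proposition 3.1 (Isbell, 1964; Dress, 1984; see also Lang, 2013).**

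1. *$T$ is the union of the bounded faces of $P(L)$. It consists of the points at which every output belongs to a tight pair. Every point of $P(L)$ dominates a point of $T$.*
2. *Identifying $a\in\mathcal Y$ with the vertex $L_a$ embeds $\mathcal Y$ isometrically in $T$. For $x,w\in T$, we have $\|x-a\|=x(a)$ and $\|x-w\|=\max_{a\in\mathcal Y}\,(w(a)-x(a))$.*
3. *For finite $\mathcal Y\subseteq Z\subseteq T$, the map $x\mapsto(\|x-w\|)_{w\in Z}$ is a bijection from $T$ onto the tight span of $Z$.*
4. *If $w_i\in T$ and $r_i+r_j\ge\|w_i-w_j\|$ for all $i,j$, then some $x\in T$ satisfies $\|x-w_i\|\le r_i$ for all $i$.*

**Standard coordinates.** Consider a $b$-dimensional polytope in $\mathbb R^{\mathcal Y}$ defined by bounds on expressions $x(a)\pm x(a')$, such as a face of $T$. Its direction space has a basis of $\{0,\pm1\}$-vectors with disjoint supports. In the corresponding coordinates $x_1,\dots,x_b$, the distance is the sup norm of $\mathbb R^b$, and facets have equations $x_i=c$ or $x_i\pm x_j=c$. Each $x(a)$ either has the form $\pm x_i+c$ or is constant. In the second case we call the output $a$ *frozen*.

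### 3.2 Preliminary Results

The results of this subsection are proved in Appendix A. The first translates patterns into faces. Its first assertion is a form of Dress's dimension criterion.

**Proposition 3.2.** *We have $d(L)=\dim T$. If $L$ has a pattern of two pairs and one triple, then $T$ has a two-dimensional face with a frozen output.*

The second relates consistency to the polyhedron $P(L')$.

**Proposition 3.3.** *Let $S_{\rm M}$ be the Max-Margin loss of a distance $L'$.*

1. *If it is $\varepsilon$-consistent, then $H_{L'}(q)\le f^\top q+\varepsilon$ for all $f\in P(L')$ and all distributions $q$.*
2. *If every vertex of $P(L')$ is a row of $L'$, then it is consistent.*
3. *If every $f\in P(L')$ satisfies $L'_y\le f+\varepsilon\mathbf 1$ for some $y$, then it is $\varepsilon$-consistent.*

A map $\iota:Z\to\mathcal Y'$ has *distortion $\xi$* with respect to $D$ if $|L'(\iota a,\iota b)-D(a,b)|\le\xi$ for all $a,b\in Z$. The constant in the next statement does not depend on $|\mathcal Y'|$, which is essential for the lower bound.

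**Proposition 3.4 (Vertices are forced).** *There is a nondecreasing function $\kappa$ with the following property. Suppose that $S_{\rm M}$ is $\varepsilon$-consistent to $L'$, that $\iota:Z\to\mathcal Y'$ has distortion $\xi$ with respect to $D$, and that $f$ is a vertex of $P(D)$. Then some $y\in\mathcal Y'$ satisfies*
$$|L'(y,\iota a)-f(a)|\le\kappa(|Z|)\,(\xi+\varepsilon)\qquad\text{for all }a\in Z.$$

## 4 FISHER CONSISTENCY ANALYSIS

### 4.1 Analysis of Losses with an Obstruction

Let $\mathcal Y_0=\mathcal Y$, and let $\mathcal Y_{n+1}\subseteq T$ be the set of points corresponding to the vertices of $P(\mathcal Y_n)$ under Prop. 3.1(3). These finite sets increase with $n$. Let $X$ be the closure of their union. Every nearly consistent extension contains an approximate copy of each $\mathcal Y_n$.

**Proposition 4.1.** *For each $n$ there is a constant $C_n$, depending only on $L$ and $n$, such that every $\varepsilon$-consistent extension admits a map $\mathcal Y_n\to\mathcal Y'$ of distortion $C_n\varepsilon$.*

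*Proof.* Start from the inclusion of $\mathcal Y$ and add one point at a time. Let $\mathcal Y_m\subseteq Z\subseteq\mathcal Y_{m+1}$ and $x\in\mathcal Y_{m+1}$. The vector $(\|x-w\|)_{w\in Z}$ restricts to a vertex of $P(\mathcal Y_m)$. By Prop. 3.1(2), every $w\in Z$ is tight with some output in $\mathcal Y$. Hence this vector is a vertex of $P(Z)$, and Prop. 3.4 provides the image of $x$. ∎

An obstruction makes these forced points dense in a region of full dimension.

**Proposition 4.2 (Density).** *Suppose that $L$ has an obstruction. Then $d\ge3$, and there are a $d$-dimensional face $F$ of $T$, standard coordinates on $F$, and $\rho>0$ such that:*

- *if $d\ge4$, then $[-\rho,\rho]^d\subseteq F\cap X$;*
- *if $d=3$, then $[-\rho,\rho]^2\times[0,\rho]\subseteq F\cap X$, and $x_3=0$ defines a facet $W$ of $F$.*

The proof, in Appendix B, classifies the polytopes on which all distances to points of $X$ are affine.

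Props. 4.1 and 4.2 already exclude exact consistency. They do not give the exponent $d$, because $C_n$ grows with $n$. To obtain it, we stop at one fixed set $\mathcal Y_n$ and measure all further points against it. We then exhibit a cycle of three constructions that halves the gaps between forced points while adding an error of only $O(\varepsilon)$. The gaps must therefore be $O(\varepsilon)$. Appendix C carries this out.

**Proposition 4.3 (Counting).** *If $L$ has an obstruction, there are $c,\varepsilon_0>0$ such that every $\varepsilon$-consistent extension with $0<\varepsilon\le\varepsilon_0$ has at least $c\,\varepsilon^{-d}$ outputs.*

*Proof of Theorem 2.2.* Prop. 4.2 gives $d\geq3$. Prop. 4.3 gives the lower bound, after decreasing $c$ to cover $\varepsilon>\varepsilon_0$.

For the upper bound, $T$ is a finite union of polytopes of dimension at most $d$, so it has an $\varepsilon$-net $\mathcal Y'\supseteq\mathcal Y$ of size $O(\varepsilon^{-d})$. By Prop. 3.1, each $f\in P(\mathcal Y')$ dominates the distance vector of some $x\in T$. A net point $y$ within $\varepsilon$ of $x$ satisfies $L'_y\le f+\varepsilon\mathbf 1$, so Prop. 3.3(3) applies. ∎

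### 4.2 Analysis of Losses without Obstruction

**Proposition 4.4 (A consistent extension).** *Suppose that $L$ takes values in $4\mathbb Z$ and has no obstruction. Let $B$ be the set of points of $T$ whose coordinates are integers, either all even or all odd. Then every vertex of $P(B)$ is the distance vector of a point of $B$.*

The proof, in Appendix D.1, shows that any other vertex splits the outputs into two parity classes, which together contain an obstruction.

*Proof of Theorem 2.3.* Theorem 2.2 gives one direction. For the other, rescale $L$ to take values in $4\mathbb Z$. The set $B$ is finite, contains $\mathcal Y$, and has integer distances. It is consistent by Props. 4.4 and 3.3(2). Undoing the scaling gives the result. ∎

## 5 CONCLUSION AND FUTURE DIRECTIONS

Whether a rational loss can be made consistent by adding outputs is decided by its subsets of seven and eight outputs. When it cannot, the dimension of its tight span is the exact exponent for approximate repair. Two questions are left open. The first is the growth of $N_L(\varepsilon)$ for irrational losses without obstruction. The second is how the constants of Theorem 2.2 depend on $L$, and in particular on $M$ for the Hamming loss.

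---

# Supplementary Material

**Outline.** Appendix A proves the preliminary results. Appendices B and C prove the density and counting statements behind the lower bound. Appendix D contains the consistent extension and the examples.

## A PRELIMINARY RESULTS

**Proof of Prop. 3.2.** Take $x$ in the relative interior of a $b$-dimensional face of $T$. Choose an edge in each of the $b$ bipartite components of its tight graph. These edges form a pattern with radii $x(a)$, which are positive because the components have no loops.

Conversely, take a pattern with $b$ pairs and possibly a triple. For small $t\in\mathbb R^b$, add $t_i$ to one radius of the $i$-th pair and subtract it from the other. By Prop. 3.1(4), some $x\in T$ is bounded by these radii on the pattern. The equalities inside the blocks force $x$ to equal the radii there.

Hence the faces of $T$ on which all pairs inside blocks are tight project onto a set of dimension at least $b$. One of these finitely many faces has dimension at least $b$. The outputs of the triple are frozen on it and on all its faces. ∎

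**Proof of Prop. 3.3.** By (1), $S_{\rm M}(v,a)+S_{\rm M}(v,b)\ge2L'(a,b)$. Thus
$$\tfrac12S_{\rm M}(v)\in P(L')\qquad\text{for all }v.\tag{2}$$
The triangle inequality gives $S_{\rm M}(-L'_y)=2L'_y$, so $H_{\rm M}\le2H_{L'}$.

(1) By Prop. 3.4 of Nowak-Vila et al. (2022), $H_{\rm M}(q)$ is the maximum of $\sum_{a,b}Q_{ab}L'(a,b)$ over nonnegative matrices $Q$ with both marginals equal to $q$. Take an optimal $Q$ and $v\in v^\star(q)$. With $m_{ab}=(e_a+e_b)/2$, we have $q=\sum Q_{ab}m_{ab}$.

By (2), every score vector has risk at least $L'(a,b)$ under $m_{ab}$. The vector $v$ attains this bound on average, so $v\in v^\star(m_{ab})$ whenever $Q_{ab}>0$. For these pairs, $y=\operatorname{dec}(v)$ satisfies
$$L_y'^\top m_{ab}\le\tfrac12L'(a,b)+\varepsilon\le f^\top m_{ab}+\varepsilon .$$
Averaging with weights $Q_{ab}$ proves the claim.

(2) By (2) and the hypothesis, $\frac12S_{\rm M}(v)$ dominates a convex combination $\sum_y\lambda_yL'_y$. Decode $v$ to any $y$ with $\lambda_y>0$. If $v\in v^\star(q)$, then $\sum_y\lambda_yL_y'^\top q\le\frac12H_{\rm M}(q)\le H_{L'}(q)$. So every such $y$ is optimal for $q$.

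(3) Decode $v$ to an output $y$ with $L'_y\le\frac12S_{\rm M}(v)+\varepsilon\mathbf 1$, and use $H_{\rm M}\le2H_{L'}$. ∎

**Proof of Prop. 3.4.** Let $n=|Z|$. Choose a set $E$ of $n$ pairs, tight at $f$, whose vectors $e_a+e_b$ are linearly independent. Define $f'(y)=\xi/2+\min\{f(a):\iota a=y\}$ on the image of $\iota$, and let $f'$ be large elsewhere. Then $f'\in P(L')$.

Apply Prop. 3.3(1) with $q=\frac1{2n}\sum_{ab\in E}(e_{\iota a}+e_{\iota b})$. We obtain an output $y$ for which $g(a)=L'(y,\iota a)-f(a)$ satisfies
$$\sum_{ab\in E}\big(g(a)+g(b)\big)\le n(\xi+2\varepsilon).$$
Each term is at least $-\xi$ by the triangle inequality, so each has absolute value at most $2n(\xi+\varepsilon)$. The map $g\mapsto(g(a)+g(b))_{ab\in E}$ is invertible, and there are finitely many such maps for each $n$. This gives $\kappa$. ∎

## B DENSITY OF THE FORCED OUTPUTS

### B.1 Cells

For $w\in X$, let $u_w(x)=\|x-w\|$. An output $a\in\mathcal Y$ is *active for $w$ at $x$* if $u_w(x)=w(a)-x(a)$. Some output is always active, by Prop. 3.1(2).

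Let $G(x)$ be the set of points $x'$, in the smallest face of $T$ containing $x$, such that for every $w\in X$ the outputs active at $x$ remain active at $x'$. These conditions are bounds on differences $x'(a)-x'(a')$. There are finitely many such differences, so $G(x)$ is a polytope with standard coordinates.

A *cell* is a face of some $G(x)$, possibly $G(x)$ itself. On a cell, every $u_w$ with $w\in X$ is constant or has the form $\pm x_i+c$.

**Lemma B.1.** *The vertices of every cell belong to $X$.*

*Proof.* Let $x'$ be a vertex of $G(x)$. By Prop. 3.1, its distance vector to $\mathcal Y_n$ is a convex combination of the distance vectors of points of $\mathcal Y_{n+1}$. A subsequential weak limit of these combinations is a probability measure $\lambda$ on the compact set $X$ with
$$u_w(x')=\int u_w\,d\lambda\qquad\text{for all }w\in X.$$
Taking $w\in\mathcal Y$ shows that $\lambda$ has mean $x'$. So $\lambda$ is supported on the smallest face of $T$ containing $x'$.

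If $a$ is active for $w$ at $x'$, then the continuous nonnegative function $y\mapsto u_w(y)-w(a)+y(a)$ has integral zero. Hence $\lambda$ is supported on $G(x')\subseteq G(x)$. As $x'$ is a vertex of $G(x)$, the measure $\lambda$ is the point mass at $x'$. ∎

**Lemma B.2.** *If $y,z\in X$ and $y(a)=z(a)$ for some $a\in\mathcal Y$, then some $m\in X$ is at distance $\frac12\|y-z\|$ from both $y$ and $z$.*

*Proof.* On $T$, the function $u_y+u_z+u_a$ is at least half the perimeter of the triangle $y,z,a$. By Prop. 3.1(4), equality holds at some $x$. The function is affine on $G(x)$, so equality also holds at a vertex $m\in X$. Then $m$ lies between each two of $y,z,a$. Since $y$ and $z$ are equally far from $a$, the claim follows. ∎

If $y$ is a vertex of a cell $G$ of positive dimension, then $y\in X$. Hence
$$\|x-y\|=\gamma^\top(x-y)\qquad\text{for all }x\in G,\tag{3}$$
for a signed unit vector $\gamma=\pm e_i$, which we call the *type* of $y$ in $G$. By (3), an axis-parallel edge at $y$ must leave $y$ in the direction $\gamma$. So there is at most one such edge.

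**Lemma B.3 (Shapes of cells).**

1. *No two-dimensional cell has a frozen output.*
2. *Every three-dimensional cell is a tetrahedron. For some $s>0$, it has two disjoint axis-parallel edges of length $2s$ ("long") and four edges of the form $s(\pm1,\pm1,\pm1)$ ("short").*
3. *No cell has dimension four or more.*

*Proof.* The edges of a two-dimensional cell are axis-parallel or diagonal. By (3), each interior angle is $45^\circ$, or is $90^\circ$ between two diagonal edges. So the cell is a rectangle with diagonal sides, or a right isosceles triangle with diagonal legs.

(1) Take a diagonal edge $yz$, of length $t$. If an output is frozen, Lemma B.2 gives $m\in X$ with $u_m(y)=u_m(z)=t/2$. No function $\pm x_i+c$ is constant along a diagonal, so $u_m=t/2$ on the whole cell. A third vertex $v$ therefore has $u_v(y),u_v(z)\in(0,t]$. But (3) applied to $v$ gives $|u_v(y)-u_v(z)|=t$, a contradiction.

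(2) By part 1, every facet has an equation $x_i\pm x_j=c$. Consider one facet, say $x_1-x_2=c$, with coordinates $(x_1,x_3)$.

Suppose that it is a rectangle. Its corners realize all four types of the facet. The corners $z,z'$ of types $\pm e_3$ have the same types in the cell. Hence $u_z+u_{z'}=\|z-z'\|$ on the whole cell.

Let $v$ be a vertex outside the facet. On the facet, $u_v$ has the same gradient as $u_y$ for some corner $y$, so $u_v=u_y+\|v-y\|$ there. Then
$$\|v-z\|+\|v-z'\|=\|z-z'\|+2\|v-y\|>\|z-z'\|,$$
a contradiction.

So the facet is a triangle. Its legs have directions $(1,1,\pm1)$, and its hypotenuse has direction $e_3$ or $(1,1,0)$. The second option is impossible: the hypotenuse lies in two nonparallel facets, and $x_1-x_2=c$ is the only permitted equation parallel to $(1,1,0)$.

Thus every facet is a triangle with exactly one axis-parallel edge. If there are $n$ vertices and $h$ axis-parallel edges, Euler's formula gives $2n-4=2h$. These edges are disjoint, so $2h\le n$. Hence $n=4$ and $h=2$. The lengths follow because each leg is half as long as its hypotenuse in the sup norm.

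(3) It suffices to exclude dimension four. By parts 1 and 2, every facet is a tetrahedron with an equation $x_i\pm x_j=c$. In $\mathbb R^4$, the directions of its short edges have full support. The direction of a long edge is supported on one index or on $\{i,j\}$. So an edge that is long in one facet is long in every facet containing it.

If its support had two indices, all the facets containing it would have the same equation, which is impossible. Hence all long edges are axis-parallel. Every facet at a vertex $y$ has a long edge at $y$, and there is only one axis-parallel edge at $y$. So all the facets at $y$ contain a common edge, although their intersection is $\{y\}$. ∎

### B.2 Faces Contained in $X$

**Lemma B.4.** *Let $F$ be a face of $T$ of dimension $b$. If $b\ge4$, or if $b=2$ and $F$ has a frozen output, then $F\subseteq X$.*

*Proof.* In standard coordinates on $F$, write
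$$u_w(x)=\max_{\gamma\in\Gamma}\ \gamma^\top x+c_\gamma(w).$$
Here $\Gamma$ consists of the vectors $\pm e_i$, together with $0$ if an output is frozen, and each $c_\gamma$ is continuous. Call $\gamma$ active if it attains the maximum.

For $x$ in the relative interior of $F$, let $R(x)$ be the set of pairs $(\gamma,\gamma')$ that are simultaneously active at $x$ for some $w\in X$. Put
$$V(x)=\{v:\ \gamma^\top v=\gamma'^\top v\ \text{ for all }(\gamma,\gamma')\in R(x)\}.$$
Since $X$ is compact, $x$ has a neighborhood $U$ with the following property:

$(\ast)$ If $\gamma$ and $\gamma'$ are active for the same $w\in X$, each at some point of $U$, then $(\gamma,\gamma')\in R(x)$.

It follows that $V(x')\supseteq V(x)$ for $x'\in U$, and that $x+v\in G(x)$ for small $v\in V(x)$. Also $G(x)\subseteq x+V(x)$ by definition. So $G(x)$ has affine hull $x+V(x)$ and contains $x$ in its relative interior.

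Choose a point where $\dim V(x)$ is largest. On its neighborhood $U$, the space $V(x)$ is a constant $V$. If $V=0$, then $G(x)=\{x\}$ throughout the relative interior of $F$, and Lemma B.1 gives $F\subseteq X$. Lemma B.3 excludes $V=\mathbb R^b$. We assume $0\ne V\ne\mathbb R^b$ and derive a contradiction.

**First part: following a vertex.** Call two elements of $\Gamma$ equivalent if they agree on $V$. Let $x\in U$ and let $y$ be a vertex of $G(x)$. The gradients active for $y$ at $x$ are those with $\gamma^\top(x-y)=\|x-y\|>0$. Since $x-y\in V$, they form a whole equivalence class $I$. This class contains neither $0$ nor two opposite vectors. It determines $y$, as the unique minimizer over $G(x)$ of any $\gamma\in I$.

Only finitely many sets of classes can arise from the vertices of $G(x)$. So one set $\mathcal I$ arises at a dense set of points $x$ in some ball $U'\subseteq U$. Fix $I\in\mathcal I$, take two such points $x,x'$, and let $y,y'$ be their vertices of class $I$.

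By $(\ast)$, a gradient active for $y$ at $x'$ belongs to $I$. It remains active at $y'\in G(x')$. Together with the symmetric statement, this gives
$$\|y'-y\|=\max_{\gamma\in I}\gamma^\top(y'-y)=-\min_{\gamma\in I}\gamma^\top(y'-y).\tag{4}$$
Let $\omega(v)=\max_{\gamma\in I}\gamma^\top v-\min_{\gamma\in I}\gamma^\top v$. This function is invariant under translation by $V$, so (4) yields
$$\|y'-y\|=\tfrac12\,\omega(x'-x).\tag{5}$$
Thus $x\mapsto y$ extends continuously to $U'$, preserving (4), (5) and $y-x\in V$.

**Second part: the classes have two elements.** By (5), $\omega(v)=0$ implies $v\in V$. Hence $V=\{\omega=0\}$, and $|I|\ge2$ because $V\neq\mathbb R^b$. After permuting coordinates and changing signs, write $I=\{e_1,\dots,e_p\}$.

Suppose that $p\ge3$. Move $x$ by $te_1$ and then by $te_2$, with $t>0$ small. On the first $p$ coordinates, the displacements of $x$ and $y$ differ by a constant. By (4), the two displacements of $y$ on these coordinates are
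$$\tfrac t2(1,-1,-1,\dots,-1)\qquad\text{and}\qquad\tfrac t2(-1,1,-1,\dots,-1).$$
Their sum $t(0,0,-1,\dots,-1)$ violates (4).

So $p=2$ and $V=\{v_1=v_2\}$. This argument applies to every class in $\mathcal I$, and the only classes with two elements are $\pm I$. Hence a polytope $G(x)$ of dimension $b-1$ has at most two vertices. This forces $b=2$.

**Third part: the planar case.** Now $G(x)$ is a diagonal segment $yz$, of length $t$, and an output is frozen. Take $m$ from Lemma B.2. Since $u_m=t/2$ along the segment, its active gradient at $x$ is $0$. No other gradient is equivalent to $0$.

Take $x'\in U\setminus(x+V)$. By $(\ast)$, the gradient $0$ is active for $m$ at $x'$, so $u_m=t/2$ on $G(x')$. A vertex $v$ of $G(x')$ then has $u_v(y),u_v(z)\in(0,t]$. But $v\in X\cap F$ and $v\ne x$, so a gradient $\pm e_i$ is active for $v$ at $x$, and hence along $yz$. This gives $|u_v(y)-u_v(z)|=t$, a contradiction. ∎

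**Proof of Prop. 4.2.** If $d\ge4$, apply Lemma B.4 to a face of dimension $d$.

Otherwise the obstruction consists of two pairs and a triple. By Prop. 3.2 and Lemma B.4, there is a two-dimensional face $W\subseteq X$ with a frozen output. Take $f$ in its relative interior, and let $g_1,g_2$ be its standard basis. The tight graph of $f$ has no loop, since $f(a)=0$ would imply $f=L_a$.

Let $N$ be the union of the non-bipartite components of this graph. It is nonempty because an output is frozen. Choose a maximal independent set $J$ in $N$. Let $g_3$ equal $-1$ on $J$, $+1$ on $N\setminus J$, and $0$ elsewhere.

For small $x$ with $x_3>0$, the points $f+\sum_ix_ig_i$ lie in $P(L)$ and have a common tight graph, which covers every output. So they lie in one face $F$ of $T$, and $\dim F=d=3$. For $x_3<0$ they are infeasible, since $N\setminus J$ contains an edge. Thus $W$ is the facet $x_3=0$ of $F$.

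Finally, take a small $x=(x_1,x_2,h)$ with $h>0$. The four points $(x_1\pm h,x_2\pm h,0)$ lie in $W\subseteq X$. Their active gradients at $x$ give $v_3=\pm v_1=\pm v_2$, with all choices of signs, for $v\in V(x)$. So $V(x)=0$, and $x\in X$ by Lemma B.1. ∎

## C PROOF OF THE LOWER BOUND

### C.1 Realized Points

Let $F$ be the face from Prop. 4.2 and let $\Omega\subseteq F\cap X$ be its box. Rescale $L$ so that $\rho=1000$. Fix a small $\eta>0$, depending only on $d$.

Since $F$ has maximal dimension, its relative interior is open in $T$. We can therefore fix $n$ such that, for $Z=\mathcal Y_n$, the set $Z\cap\Omega$ is $\eta$-dense in $\Omega$.

Now take an $\varepsilon$-consistent extension $L'$, with $\varepsilon>0$ small enough in terms of $L$. Below, constants in $O(\eta)$ depend only on $d$, and constants in $O(\varepsilon)$ depend only on $L$. Let $\iota:Z\to\mathcal Y'$ have distortion $C_n\varepsilon$, as in Prop. 4.1, and put
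$$K=\max\{C_n,\ \kappa(|Z|+d)(C_n+1)\}.$$
An output $y\in\mathcal Y'$ *realizes* $x\in F$ if
$$\big|L'(y,\iota w)-\|x-w\|\big|\le K\varepsilon\qquad\text{for all }w\in Z.$$
The set $A$ of realized points is closed and contains $Z\cap F$. Since $\mathcal Y\subseteq Z$, the points realized by one output form a set of diameter at most $2K\varepsilon$. It is enough to show that every point of some unit cube is within $O(\varepsilon)$ of $A$. Comparing volumes then gives $|\mathcal Y'|\ge c\,\varepsilon^{-d}$.

A *root* is a vector $\alpha=\pm e_i\pm e_j$ with $i\ne j$. Its *axes* are $i$ and $j$. A vector $v$ is *tied for $\alpha$* if $\alpha^\top v=0$ and $|v_i|=|v_j|=\|v\|>0$. The next lemma produces new realized points without increasing $K$.

**Lemma C.1.** *Let $F'=F$, or let $F'=W$ when $d=3$. Let $x^*\in F'$ and $z_1,\dots,z_m\in A$, with $m\le d$. Assume that:*

1. *each $x^*-z_j$ is tied for a root $\alpha_j$, and no nonzero direction of $F'$ is orthogonal to all the $\alpha_j$;*
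2. *for each $j\ne l$, some $w\in Z$ satisfies $\|z_j-w\|+\|w-z_l\|\le\|z_j-x^*\|+\|x^*-z_l\|$.*

*Then $x^*$ is within $O(\varepsilon)$ of $A$.*

*Proof.* Extend $\iota$ to the disjoint union $Z\sqcup\{1,\dots,m\}$ by sending $j$ to an output that realizes $z_j$. Define a matrix $D$ on this set by $D(w,w')=\|w-w'\|$ on $Z\times Z$, and by $D(a,b)=L'(\iota a,\iota b)$ for all other entries. The distortion with respect to $D$ is still $C_n\varepsilon$.

Let $\Sigma$ be the set of $f\in P(D)$ whose restriction to $Z$ is the distance vector of some $x\in F'$. By Prop. 3.1, this means that tight pairs inside $Z$ cover $Z$ and include the pairs defining $F'$. So $\Sigma$ is a union of faces of $P(D)$. On $\Sigma$, the point $x$ is the restriction of $f$ to $\mathcal Y$.

By assumption 1, there are signed unit vectors $\gamma_j,\gamma_j'$ with $\gamma_j-\gamma'_j=\pm\alpha_j$ whose inner products with $x^*-z_j$ both equal $\|x^*-z_j\|$. Consider the affine function
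$$\Phi(f)=\sum_{j=1}^m\Big[f(j)-\tfrac12(\gamma_j+\gamma_j')^\top(x-z_j)\Big].$$
For $f\in\Sigma$, we have $f(j)\ge\max_{a\in\mathcal Y}(D(j,a)-x(a))\ge\|x-z_j\|-K\varepsilon$. Since $\alpha_j^\top z_j=\alpha_j^\top x^*$, it follows that
$$\Phi(f)\ge\tfrac12\sum_j|\alpha_j^\top(x-x^*)|-mK\varepsilon.\tag{6}$$

Define $f^*(w)=\|x^*-w\|$ on $Z$ and $f^*(j)=\|x^*-z_j\|+K\varepsilon$. The constraints between $j$ and $w\in Z$ hold because $\iota j$ realizes $z_j$. For $j\ne l$, the point $w$ from assumption 2 gives
$$D(j,l)\le D(j,w)+D(w,l)\le f^*(j)+f^*(l).$$
So $f^*\in\Sigma$, and $\Phi(f^*)=mK\varepsilon$.

By (6), $\Phi$ is bounded below on $\Sigma$, so it attains its minimum over $\Sigma$ at a vertex of $P(D)$. The corresponding point $x$ satisfies $\sum_j|\alpha_j^\top(x-x^*)|\le4mK\varepsilon$. By assumption 1, $\|x-x^*\|=O(\varepsilon)$. Prop. 3.4 and the choice of $K$ show that $x\in A$. ∎

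### C.2 Halving the Gaps

For a root $\alpha$ and a point $p\in\Omega$ with $\|p\|\le500$, define the gap
$$E(\alpha,p)=\max_{|t-\alpha^\top p|\le1}\ \ \min_{z\in A,\ \|z-p\|\le10}\ |\alpha^\top z-t| .$$
Any such value $t$ is attained in $\Omega$ by moving $p$ at most one unit along an axis other than the third. Hence $E(\alpha,p)\le2\eta$.

A *step* is a vector with two coordinates of equal absolute value, exceeding all the others in absolute value by at least $100$. Its root is the root on those two axes that is orthogonal to it. This root is defined up to sign, which does not affect $E$.

**Lemma C.2.** *Let $p,p'\in\Omega$ have norm at most $500$, and let $p'-p$ be a step with root $\alpha$.*

1. *If the third coordinate of $p'$ is at least $100$, and the root $\beta$ shares exactly one axis with $\alpha$, then $E(\beta,p')\le E(\alpha,p)+O(\varepsilon)$.*
2. *If $p'=0$, $\alpha=e_1+e_2$ and $\beta=e_1-e_3$, then $E(\beta,p')\le\frac12E(\alpha,p)+O(\varepsilon)$.*

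*Proof.* Fix $t$ with $|t-\beta^\top p'|\le1$. We choose a point $x^\circ$ within distance $1$ of $p'$ with $\beta^\top x^\circ=t$ and $\alpha^\top x^\circ=\alpha^\top p$. We also choose a face $F'$, a direction $g$, and independent roots $\alpha_2,\dots,\alpha_m$ that cut out the line $\mathbb Rg$ among the directions of $F'$.

- In case 1, obtain $x^\circ$ by moving $p'$ along the axis of $\beta$ that is not shared. Let $F'=F$ and $g=e_k$, where $k$ is the shared axis. Use $d-1$ independent roots on the remaining axes.
- In case 2, let $x^\circ=t(e_1-e_2)$, $g=e_1+e_2$ and $\alpha_2=e_1-e_2$. If $d=3$, take $F'=W$ and $m=2$. If $d\ge4$, take $F'=F$ and add $d-2$ independent roots on the axes $3,\dots,d$.

The ratio $\theta=|\beta^\top g|/|\alpha^\top g|$ equals $1$ in case 1 and $1/2$ in case 2.

For $j\ge2$, let $v_j$ be a root orthogonal to $\alpha_j$ on the same axes. Choose $z_j\in Z\cap\Omega$ within $\eta$ of $x^\circ+v_j\in\Omega$. In the affine hull of $F'$, the equations $\alpha_j^\top x=\alpha_j^\top z_j$, for $j\geq2$, define a line $\ell$ of direction $g$. The point $\bar x\in\ell$ with $\beta^\top\bar x=t$ is within $O(\eta)$ of $x^\circ$.

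For $\eta$ small, $|\alpha^\top\bar x-\alpha^\top p|\le1$. So some $z_1\in A$ within $10$ of $p$ satisfies
$$|\alpha^\top z_1-\alpha^\top\bar x|\le E(\alpha,p)\le2\eta .$$
Let $x^*\in\ell$ be the point with $\alpha^\top x^*=\alpha^\top z_1$. It is within $O(\eta)$ of $x^\circ$, it belongs to $F'$, and
$$|\beta^\top x^*-t|\le\theta\,E(\alpha,p).$$

We check the assumptions of Lemma C.1 with $\alpha_1=\alpha$. The vector $x^*-z_1$ is orthogonal to $\alpha$ and within $12$ of the step $p'-p$, so it is tied for $\alpha$. For $j\ge2$, the vector $x^*-z_j$ is orthogonal to $\alpha_j$ and within $O(\eta)$ of $-v_j$, so it is tied for $\alpha_j$. Since $\alpha^\top g\ne0$, assumption 1 holds. Every pair $z_j,z_l$ includes a point of $Z$, which serves as $w$ in assumption 2.

We obtain $x\in A$ within $O(\varepsilon)$ of $x^*$. It is within $10$ of $p'$ and satisfies $|\beta^\top x-t|\le\theta E(\alpha,p)+O(\varepsilon)$. ∎

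### C.3 Proof of Prop. 4.3

**First part: one small gap.** Consider the points
$$p_0=0,\qquad p_1=300e_1+300e_3,\qquad p_2=200e_1-200e_2+100e_3 .$$
The cycle $p_0\to p_1\to p_2\to p_0$ consists of steps with roots $e_1-e_3$, $e_2-e_3$ and $e_1+e_2$. Applying Lemma C.2(1) twice and then Lemma C.2(2) gives
$$E(e_1-e_3,p_0)\le\tfrac12E(e_1-e_3,p_0)+O(\varepsilon).$$
Hence $E(e_1-e_3,p_0)=O(\varepsilon)$.

**Second part: $d$ independent small gaps.** For $j=1,\dots,d$, consider the walk
$$p_0\ \to\ p_1\ \to\ p_1+100b_j\ \to\ s_j=p_1+100c_j\ \to\ p_1,$$
with the following choices.

| $j$ | $b_j$ | $c_j$ | axes of the four steps | root $\alpha_j$ of the last step |
|---|---|---|---|---|
| $1$ | $e_3-e_2$ | $e_1-e_2$ | $\{1,3\},\{2,3\},\{1,3\},\{1,2\}$ | $e_1+e_2$ |
| $2$ | $e_3+e_2$ | $e_1+e_2$ | $\{1,3\},\{2,3\},\{1,3\},\{1,2\}$ | $e_1-e_2$ |
| $j\ge3$ | $e_1+e_2$ | $e_1+e_j$ | $\{1,3\},\{1,2\},\{2,j\},\{1,j\}$ | $e_1-e_j$ |

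Consecutive steps share exactly one axis, and every point after $p_0$ has third coordinate at least $300$. Three applications of Lemma C.2(1) give $E(\alpha_j,s_j)=O(\varepsilon)$. The roots $\alpha_1,\dots,\alpha_d$ form a basis of $\mathbb R^d$.

**Third part: filling a cube.** Let $\|x^\circ-p_1\|\le1/2$. Then $|\alpha_j^\top(x^\circ-s_j)|\le1$. So there is $z_j\in A$ within $10$ of $s_j$ with $\alpha_j^\top(z_j-x^\circ)=O(\varepsilon)$. Let $x^*$ solve $\alpha_j^\top x^*=\alpha_j^\top z_j$ for all $j$. Then $\|x^*-x^\circ\|=O(\varepsilon)$, and in particular $\|x^*-p_1\|\le1$. Assumption 1 of Lemma C.1 follows.

For assumption 2, first let $\{j,l\}\ne\{1,2\}$. Then $\|z_j-z_l\|\le120$, while both points are at distance at least $89$ from $x^*$. Any $w\in Z$ within $\eta$ of $z_j$ works.

For $\{j,l\}=\{1,2\}$, take $w\in Z\cap\Omega$ within $\eta$ of $p_1+100e_1$. The norms of $w-z_1$ and $z_2-w$ both equal their second coordinates. Thus
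$$\|z_1-w\|+\|w-z_2\|=\|z_1-z_2\|\le\|z_1-x^*\|+\|x^*-z_2\|.$$

By Lemma C.1, every point of the unit cube centered at $p_1$ is within $O(\varepsilon)$ of $A$. As noted in Appendix C.1, this gives $|\mathcal Y'|\ge c\,\varepsilon^{-d}$. ∎

## D EXACT REPAIR AND EXAMPLES

### D.1 Proof of Prop. 4.4

We use the following observation. Let $x\in T$ have positive coordinates. Suppose that its tight graph has an edge $aa'$ and an output $b'$ adjacent to neither end. Choose $b$ tight with $b'$, and transfer a small amount from the radius $x(b')$ to the radius $x(b)$. Then $\{a,a'\},\{b,b'\}$ is a pattern, and all strict inequalities remain strict. We say that the graph *yields two pairs*. If no such edge and output exist, non-adjacency is an equivalence relation, so the graph is complete multipartite. The same observation applies to any union of components.

Let $h$ be a vertex of $P(B)$. By Prop. 3.1, $h(w)=\|x-w\|$ for some $x\in T$. Assume for contradiction that $x\notin B$, so that $h>0$. For $w\in B$, let
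$$N(w)=\{a\in\mathcal Y:\ w(a)=x(a)+h(w)\}.$$
This is the set of original outputs tight with $w$ at $h$. It is nonempty by Prop. 3.1(2).

**First part: two parity classes.** Let $\pi(w)\in\{0,1\}$ be the common parity of the coordinates of $w\in B$. Then $\|w-w'\|\equiv\pi(w)+\pi(w')\pmod2$, and $\pi=0$ on $\mathcal Y$.

The function $\varphi=h+\pi$ has an even sum on every tight pair. Every point lies on an odd closed walk of the tight graph. The alternating sum along that walk shows that $\varphi$ is integer-valued. Hence the sets
$$B_i=\{w\in B:\ \varphi(w)\equiv i \pmod 2\},\qquad i=0,1,$$
are unions of components.

Since $x\notin B$, both sets meet $\mathcal Y$. Let $\mathcal G_i$ be the tight graph of $x$ on $B_i\cap\mathcal Y$. It has no isolated vertex, and no tight pair joins $\mathcal G_0$ to $\mathcal G_1$.

**Second part: neither $\mathcal G_i$ is complete bipartite.** Suppose that $\mathcal G_i$ is. Let $w\in B_i$ and $a\in N(w)$. Since $w\in T$, some $a'\in\mathcal Y$ has $w(a)+w(a')=L(a,a')$. Then
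$$L(a,a')=x(a)+h(w)+w(a')\ge x(a)+x(a')\ge L(a,a').$$
So $aa'$ is an edge of $\mathcal G_i$, and $w(a')=x(a')-h(w)$.

If $N(w)$ contained outputs $a,b$ on opposite sides of $\mathcal G_i$, the corresponding $a',b'$ would also be on opposite sides, and hence adjacent. This would give $w(a')+w(b')=L(a',b')-2h(w)$, contradicting $w\in P(L)$. So $N(w)$ lies in one side. Color $w$ by that side.

Now let $ww'$ be a tight pair in $B_i$. Choose $a$ with $w(a)-w'(a)=\|w-w'\|=h(w)+h(w')$. Necessarily $a\in N(w)$ and $w'(a)=x(a)-h(w')$. For any neighbor $a'$ of $a$ in $\mathcal G_i$,
$$w'(a')\ge L(a,a')-w'(a)=x(a')+h(w'),$$
so $a'\in N(w')$. Thus $w$ and $w'$ have different colors. The tight graph on $B_i$ is then bipartite, which is impossible at a vertex.

**Third part: finding an obstruction.** Each $\mathcal G_i$ either yields two pairs or is complete multipartite with at least three parts. In the second case it is connected and contains a triangle.

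If both graphs yield two pairs, we obtain a pattern of four pairs. If exactly one does, we obtain a pattern of two pairs and a triple. Both are excluded by hypothesis.

So both graphs are connected and non-bipartite, and $x$ is a vertex of $P(L)$. Each $2x(a)$ is then an alternating sum of values of $L$, which lie in $4\mathbb Z$. All coordinates of $x$ are therefore even, contradicting $x\notin B$. ∎

### D.2 Examples

**Hamming losses.** For the normalized Hamming loss on $\{0,1\}^M$, the $2^{M-1}$ antipodal pairs form a pattern with all radii $1/2$. They use every output, so $d=2^{M-1}$. Among permutations, the products of $\lfloor M/2\rfloor$ fixed disjoint transpositions form a rescaled binary Hamming cube.

**The graph $K_{2,2,3}$.** Its three parts form an obstruction with all radii $1$. By Theorem 2.2, $d\geq 3$, and seven outputs contain at most three disjoint pairs.

**Generic losses.** Restrict $L$ to eight outputs and minimize $\sum_af(a)$ over $P(L)$. The dual problem is a maximum-weight fractional perfect matching with loops allowed. Its extreme points are supported on disjoint edges and odd cycles. Outside finitely many hyperplanes, its solution is unique. Strict complementarity then gives an optimal $f$ whose tight graph is exactly this support.

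There is no loop: $f(a)=0$ and minimality would give $f=L_a$, which makes $a$ tight with every output. So the component sizes are $2+2+2+2$, $2+3+3$ or $3+5$. The first case is an obstruction. In the second, delete one output from a triple. In the third, the five-cycle yields two pairs.

**Subsets of $\ell_\infty^3$.** Each equality inside a block is attained in some coordinate. Equalities from different blocks cannot use the same coordinate $i$. Indeed, $a_i-a_i'=r_a+r_{a'}$ and $b_i-b_i'=r_b+r_{b'}$ would give
$$r_a+r_{a'}+r_b+r_{b'}=(a_i-b_i')+(b_i-a_i')<r_a+r_{b'}+r_b+r_{a'} .$$
A triple needs at least two coordinates, since otherwise one of its radii would be zero. An obstruction therefore needs at least four coordinates.

### D.3 Proof of Prop. 2.4

Fix an irrational $\theta\in(0,1)$ and take six outputs $a_i^\pm$, $i=1,2,3$. Let $L(a_i^+,a_i^-)=2$ and $L(a_1^-,a_2^-)=1+\theta$, and let all other distances between distinct outputs be $1$. These values lie in $[1,2]$, so $L$ is a distance.

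The points of $T$ with $x(a_i^\pm)=1\pm x_i$ form a three-dimensional face $F$. It is defined by $|x_i|+|x_j|\le1$ for $i\ne j$, together with $x_1+x_2\le1-\theta$. On $F$, the range of $x_1-x_2$ has length $2$, and the range of $x_1+x_2$ has length $2-\theta$.

Suppose that a consistent extension exists. By Prop. 4.1 with $\varepsilon=0$, every $\mathcal Y_n$ embeds isometrically in it, so $X$ is finite. The common domains of linearity of the functions $u_w$, $w\in X$, then subdivide $F$ face-to-face into cells. By Lemma B.3, the three-dimensional cells are tetrahedra. Adjacent tetrahedra share a short edge, so they all have the same parameter $s$.

Any two vertices of $F$ are joined by a path of short edges, so they differ by a vector in $s\mathbb Z^3$. Hence both $2$ and $2-\theta$ belong to $s\mathbb Z$, which contradicts the irrationality of $\theta$. ∎
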